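# Cost effective active search under monotone priors: a cube-root approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost effective active search, a learner must find $T$ positives among $n$ unlabeled points using as few queries as possible. We give a worst-case guarantee for an efficient nonmyopic policy when the labels follow a known *monotone* joint prior, meaning that a negative observation never raises the probability of another point. The policy has no tuning parameters and makes $O(n^2)$ posterior inference calls per query. Its expected cost is within a factor $O(\min\{T,n^{1/3}\})$ of the fully adaptive optimum. If at most $\kappa$ points are positive, except with probability $n^{-3}$, the factor is also $O(\kappa^{2/3})$. On monotone priors, greedy search and fixed-depth lookahead can lose a factor $\Omega(\sqrt{n/\log n})$, and the ENCES policy can lose $\Omega(n)$. We also show that, under the randomized Exponential Time Hypothesis, polynomial-time policies must lose an almost polynomial factor on explicitly given monotone priors, even when approximate inference is easy.

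## 1 Introduction

Active search models discovery tasks, such as drug screening, in which positives are rare and every label requires an experiment. Jiang, Moseley and Garnett [2019] gave a Bayesian formulation of *cost effective active search* (CEAS), where the aim is to collect $T$ positives at minimum expected cost. They proved an $\Omega(n^{0.16})$ lower bound on the approximation ratio of efficient policies. They also proposed a nonmyopic policy, ENCES, that clearly outperformed greedy search in experiments.

These two findings concern different kinds of model. The lower bound hides the positives behind XOR gates. The implementation instead relies on positive correlation: its pruning rule assumes that a negative label never makes another point more likely. This leaves a basic question open. Under that assumption, can efficient nonmyopic search provably improve on greedy search in the worst case?

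We show that it can, by a polynomial factor. Let $p_x$ be the posterior probability that $x$ is positive. Let $I_x$ be its *impact*, the total rise in the probabilities of the other points if $x$ turns out positive. Our policy queries a maximizer of

$$p_x\,(1+\lambda I_x^2)$$

for an explicit schedule of weights $\lambda$. For every monotone joint prior, given access to posterior probabilities, we prove the following.

- The approximation ratio for CEAS is $O(\min\{T,n^{1/3}\})$. It is also $O(\kappa^{2/3})$ if at most $\kappa$ points are positive except with probability $n^{-3}$ (Theorem 2).
- In the budgeted setting, a variant with $O(\sqrt{nL/\epsilon})$ queries earns a $1-\epsilon$ fraction of the optimal expected utility of $L$ queries, simultaneously for all $L$ and $\epsilon$ (Theorem 3).

Greedy search, fixed-depth lookahead and ENCES all have polynomially worse ratios on monotone priors (Proposition 4).

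Monotonicity does not make the problem easy, however. A reduction from densest $k$-subgraph gives almost polynomial hardness for explicit monotone priors, assuming the randomized Exponential Time Hypothesis (Theorem 1).

## 2 Related work

Garnett et al. [2012] formulated Bayesian active search with a budget and studied $\ell$-step lookahead policies. Jiang et al. [2017] proved that no efficient policy achieves a constant ratio for general priors. They also introduced the conditional independence heuristic on which ENCES is based.

Known guarantees against the adaptive optimum cover special cases.

- For $T=1$, greedy search is a 4-approximation under any prior [Feige et al., 2004, Kaplan et al., 2005].
- For explicitly listed priors, scenario submodular cover gives ratios that depend on the size of the support [Grammel et al., 2016].
- Ghuge et al. [2026] ask which correlation structures circumvent the lower bound of Jiang et al. [2019]. They obtain an $O(d^2\log T)$ ratio when each label is an OR of at most $d$ independent bits. For arbitrary priors, they obtain a constant ratio against the *nonadaptive* optimum.

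We know of no earlier bound that improves on greedy search by a polynomial factor over all monotone priors.

Several of our ingredients are borrowed. The impact comes from Wang et al. [2013], who used a score linear in it as a heuristic on graphs. Our exploration term is closely related to the reduction in variance of the total number of positives, the criterion behind active surveying [Garnett et al., 2012] and $\Sigma$-optimality [Ma et al., 2013]. Charging squared covariances to a potential is familiar from correlation rounding [Barak et al., 2011] and information-directed sampling [Russo and Van Roy, 2018].

Our bound on the optimal policy is an application of the OSSS decision tree inequality [O'Donnell et al., 2005]. Duminil-Copin et al. [2019] extended that inequality to monotonic measures, and Hutchcroft [2020, Theorem 2.2] states the two-function form that we use. The new step is a schedule under which the accumulated exploration bonus is bounded by the number of positives sought (Lemma 3).

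## 3 The optimal policy under a monotone prior

The labels $Y\in\{0,1\}^n$ are drawn from a known joint prior. A *history* $\mathcal D$ is a labeling, of positive probability, of some of the points. An *inference call* returns $p_x(\mathcal D)=\Pr(Y_x=1\mid\mathcal D)$.

A policy queries points adaptively until it has found $T\le n$ positives or exhausted the pool. We fix an optimal policy $\pi^*$, write $C^*$ for its number of queries, and set $\mathrm{OPT}=\mathbb E[C^*]\ge T$.

**Definition 1** (Monotone prior). *A prior is monotone if $\mathrm{Cov}(Y_x,Y_y\mid\mathcal D)\ge0$ for all points $x,y$ and all histories $\mathcal D$.*

Equivalently, a negative observation never raises a posterior probability. This is condition (11) in the supplement of Jiang et al. [2019]. Every posterior of a monotone prior is monotone.

Log-supermodular priors and their marginals are monotone [Fortuin et al., 1971, Karlin and Rinott, 1980]. Examples include:

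- independent "clumps" of identically labeled points;
- ferromagnetic Ising models with arbitrary fields and hidden nodes;
- Gaussian process classifiers with an increasing link and a regularized graph Laplacian as precision matrix.

The $k$-nn update rule used by Jiang et al. is generally not the posterior of any joint distribution, so our theorems do not apply to it.

For an unlabeled point $x$, define

$$I_x(\mathcal D)=\sum_{y\ne x}\big[\Pr(Y_y=1\mid\mathcal D,Y_x=1)-p_y(\mathcal D)\big],$$

with $I_x=0$ if $p_x=0$. Thus $p_xI_x=\sum_{y\ne x}\mathrm{Cov}(Y_x,Y_y\mid\mathcal D)\ge0$. The impact looks only one step ahead, but it limits what planning of any depth can achieve.

**Lemma 1.** *Let the prior be monotone. Fix a history $\mathcal D$, a policy $\pi$ and a real $h\ge0$. Let $G$ count the positives, among the first $\lfloor h\rfloor$ queries of $\pi$, that are unlabeled in $\mathcal D$. With maxima over unlabeled points,*

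$$\Pr(G\ge1\mid\mathcal D)\le h\max_xp_x(\mathcal D),\tag{1}$$

$$\mathbb E[G\mid\mathcal D]\le h\max_xp_x(\mathcal D)\big(2+I_x(\mathcal D)\big).\tag{2}$$

The proof is in Appendix A.

### 3.1 Hardness under monotonicity

In the *densest $k$-subgraph problem with gap $g$*, we are given an $N$-vertex graph and integers $k,M$. We must distinguish graphs in which some $k$ vertices span at least $M$ edges from graphs in which no $k$ vertices span more than $M/g$.

**Theorem 1.** *There is a family of explicitly described monotone priors with the following properties.*

1. *Posterior probabilities can be estimated to any inverse-polynomial additive error in randomized polynomial time.*
2. *Let $\alpha$ be nondecreasing. Suppose a randomized polynomial-time policy, given the description of the prior, has CEAS ratio $\alpha(n)$ on this family. Then densest $k$-subgraph with gap $O(\alpha(N^9)^2\log N)$ is solvable in randomized polynomial time.*

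*Consequently, under the randomized Exponential Time Hypothesis, no such policy has ratio $n^{1/(\log\log n)^c}$, for some constant $c$.*

The best known ratio for densest $k$-subgraph is $N^{1/4+\epsilon}$ [Bhaskara et al., 2010], and a polynomial factor is widely conjectured to be necessary. Under that conjecture, a polynomial factor is necessary here too. The theorem concerns running time, and it does not grant the policy an exact inference oracle.

In the construction, each vertex carries a rare hidden bit that is expensive to test. Each edge carries a clump of $T$ points, which can be positive only if both endpoint bits are on. Testing pays off only on a vertex set that spans many edges. The full proof is in Appendix B.

## 4 An efficient approximation to the optimal policy

### 4.1 Total covariance

We measure the remaining dependence by

$$\Psi(\mathcal D)=\sum_{x\ne y}\mathrm{Cov}(Y_x,Y_y\mid\mathcal D)=\sum_{x\text{ unlabeled}}p_xI_x\ \ge 0,$$

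where the first sum is over ordered pairs.

**Lemma 2.** *Under a monotone prior, querying $x$ lowers $\Psi$ by at least $p_xI_x^2$ in expectation.*

*Proof.* Condition on $\mathcal D$ throughout. Let $v=\mathrm{Var}(Y_x)$, $a_y=\mathrm{Cov}(Y_x,Y_y)$ and $c=\sum_{y\ne x}a_y=p_xI_x$. If $v=0$, then $I_x=0$ and $\Psi$ is unchanged. Otherwise, since $Y_x$ is binary, the law of total covariance gives

$$\mathbb E\,\mathrm{Cov}(Y_y,Y_{y'}\mid Y_x)=\mathrm{Cov}(Y_y,Y_{y'})-a_ya_{y'}/v.\tag{3}$$

We have $a_x=v$ and $0\le a_y\le v\le p_x$. The expected decrease is therefore

$$\frac1v\sum_{y\ne y'}a_ya_{y'}=2c+\frac{c^2}{v}-\frac1v\sum_{y\ne x}a_y^2\ \ge\ \frac{c^2}{p_x}=p_xI_x^2.\qquad\square$$

### 4.2 Squared impact search

Our policy, *squared impact search* (SIS), works in phases. If $r$ positives are still needed at the start of a phase, the phase has quota $m=\lceil r/2\rceil$. It ends when $m$ further positives have been found or the pool is exhausted.

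Number the queries within a phase $t=1,2,\dots$, and let $\mathcal D_t$ be the entire history before query $t$. Put $\Psi_t=\Psi(\mathcal D_t)$ and $\Psi_t^*=\max\{1,\Psi_1,\dots,\Psi_t\}$. SIS queries

$$x_t\in\arg\max_{x\text{ unlabeled}}\ p_x\big(1+\lambda_tI_x^2\big),\qquad\lambda_t=\Big(\frac{t}{2n}\Big)^2+\frac{m}{\Psi_t^*}.\tag{4}$$

Each query takes $O(n^2)$ inference calls. For independent labels all impacts vanish, and SIS is greedy search.

Let $s_t$ be the maximum score in (4). Since $1+\lambda I^2\ge2\sqrt\lambda\,I$, every unlabeled $x$ satisfies

$$p_x\le s_t,\qquad p_xI_x\le\frac{s_t}{2\sqrt{\lambda_t}}\le\frac{n\,s_t}{t}.\tag{5}$$

By Lemma 1, a small score therefore certifies that no policy can make rapid progress. The next lemma shows that the score cannot stay large for long unless positives are being found.

**Lemma 3.** *Run rule (4) on a monotone prior, from any history and with any $m\ge0$. Stop after $\tau$ queries, where the event $\{\tau\ge t\}$ is determined by the first $t-1$ queries. Then*

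$$\mathbb E\sum_{t\le\tau}s_t\le2\,\mathbb E\Big[m+\sum_{t\le\tau}Y_{x_t}\Big],\qquad
\mathbb E\sum_{t\le\tau}t\,s_t\le4\,\mathbb E\Big[m\tau+\sum_{t\le\tau}t\,Y_{x_t}\Big].$$

*Proof.* By Lemma 2, conditionally on the past,

$$s_t\le\mathbb E\big[Y_{x_t}+\lambda_t(\Psi_t-\Psi_{t+1})\big].\tag{6}$$

Summing (5) over $x$ gives

$$\Psi_t\le n^2s_t/t.\tag{7}$$

For nonnegative weights $w_t$ with $w_0=0$, summation by parts and $\Psi\ge0$ give, on every sample path,

$$\sum_{t\le\tau}w_t(\Psi_t-\Psi_{t+1})\le\sum_{t\le\tau}(w_t-w_{t-1})\Psi_t.\tag{8}$$

We apply (8) to each of the two terms of $\lambda_t$.

- For $w_t=t^2/(4n^2)$, the increment is at most $t/(2n^2)$. By (7), the right side of (8) is at most $\frac12\sum s_t$.
- For $w_t=m/\Psi_t^*$, only the first increment can be positive, so the right side is at most $m$.

Summing (6) now gives $\mathbb E\sum s_t\le\mathbb E\sum Y_{x_t}+\frac12\mathbb E\sum s_t+m$, which is the first claim.

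For the second claim, multiply (6) by $t$.

- For $w_t=t^3/(4n^2)$, the increment is at most $3t^2/(4n^2)$, so the right side of (8) is at most $\frac34\sum ts_t$.
- For $w_t=tm/\Psi^*_t$, the increment is at most $m/\Psi_t^*$, so the right side is at most $m\tau$.

Summing and rearranging completes the proof. $\square$

### 4.3 Approximation guarantees

Let $K=\sum_xY_x$ be the total number of positives.

**Theorem 2.** *For every monotone prior and every target $1\le T\le n$,*

$$\frac{\mathbb E[\mathrm{cost}_{\rm SIS}]}{\mathrm{OPT}}=O\big(\min\{T,n^{1/3}\}\big)
\qquad\text{and}\qquad
\mathbb E[\mathrm{cost}_{\rm SIS}]\le7(1+\log_2T)\sqrt{n\cdot\mathrm{OPT}}.$$

*If also $\Pr(K>\kappa)\le n^{-3}$ for some $\kappa\ge1$, then the ratio is $O(\kappa^{2/3})$. All implied constants are absolute.*

*Proof.* Condition on the history at the start of a phase with quota $m$. Let $\tau$ be the length of the phase, and let $z$ be the conditional expectation of $C^*$. Here $\pi^*$ is run from scratch on the same labels as SIS. The phase finds at most $m$ positives, so Lemma 3 gives

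$$\mathbb E\sum_{t\le\tau}s_t\le4m,\qquad\mathbb E\sum_{t\le\tau}t\,s_t\le8m\,\mathbb E\tau.\tag{9}$$

For $\rho>1$, call a step $t\le\tau$ *late* if $C^*\le t/\rho$. At most $\rho C^*$ steps are not late, so

$$\mathbb E\tau\le\rho z+\mathbb E[\#\text{late steps}].\tag{10}$$

Let $G_t$ count the positives, among the first $\lfloor t/\rho\rfloor$ queries of $\pi^*$, that are unlabeled in $\mathcal D_t$. At a late step we have $C^*<n$, so $\pi^*$ has found $T$ positives. SIS still needs at least $r-m+1\ge m$. Hence $G_t\ge m$ at every late step. We bound the number of late steps in three ways.

**A bound in terms of $m$.** By (1) and (5), $\Pr(G_t\ge1\mid\mathcal D_t)\le ts_t/\rho$. By (9), the expected number of late steps is at most $8m\,\mathbb E\tau/\rho$. Taking $\rho=16m$ in (10) gives

$$\mathbb E\tau\le32\,mz.\tag{11}$$

**A bound in terms of $n$.** By (2), (5) and $t\le n$,

$$\mathbb E[G_t\mid\mathcal D_t]\le\frac t\rho\Big(2+\frac nt\Big)s_t\le\frac{3n\,s_t}{\rho}.$$

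By Markov's inequality and (9), the expected number of late steps is at most $12n/\rho$. Taking $\rho=\sqrt{12n/z}>1$ gives

$$\mathbb E\tau\le7\sqrt{nz}.\tag{12}$$

**A bound in terms of $\kappa$.** Suppose $m\le\kappa$. Call step $t$ *bad* if $\Psi^*_t>2\kappa^2$, and let $b$ be the expected number of bad steps in the phase. At any other step $\lambda_t\ge m/(2\kappa^2)$, so (2) and (5) give

$$\mathbb E[G_t\mid\mathcal D_t]\le\frac t\rho\Big(2+\frac\kappa{\sqrt m}\Big)s_t\le\frac{3\kappa}{\rho\sqrt m}\,t\,s_t.$$

By Markov's inequality and (9), the expected number of late steps is at most $b+24\kappa\,\mathbb E\tau/(\rho\sqrt m)$. Taking $\rho=48\kappa/\sqrt m$ gives

$$\mathbb E\tau\le96\,\kappa z/\sqrt m+2b.\tag{13}$$

**Summing over phases.** The quotas $m_1,m_2,\dots$ depend only on $T$ and sum to $T$. There are at most $1+\log_2T$ of them, and each interval $[2^i,2^{i+1})$ contains at most two. Phases that would start after the pool is exhausted have length zero.

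Averaging over the starting history gives $\mathbb Ez=\mathrm{OPT}$. By (11), (12) and Jensen's inequality,

$$\frac{\mathbb E[\mathrm{cost}_{\rm SIS}]}{\mathrm{OPT}}\le\sum_j\min\Big\{32m_j,\ 7\sqrt{n/\mathrm{OPT}}\Big\}.$$

This gives the ratio $32T$ and the bound involving $\sqrt{n\cdot\mathrm{OPT}}$. If $T>n^{1/3}$, we use $\mathrm{OPT}\ge T$ and $\min\{u,v\}\le u^{1/4}v^{3/4}$ to bound the sum by

$$O\Big((n/T)^{3/8}\sum_jm_j^{1/4}\Big)=O\big(n^{3/8}T^{-1/8}\big)=O(n^{1/3}).$$

Finally, suppose $\Pr(K>\kappa)\le n^{-3}$. If $T>\kappa$, then $\mathrm{OPT}\ge n/2$ and the ratio is at most 2. So let $T\le\kappa$. For every history,

$$\Psi(\mathcal D)\le\mathbb E[K^2\mid\mathcal D]\le\kappa^2+n^2\Pr(K>\kappa\mid\mathcal D).$$

A bad step therefore requires the martingale $\Pr(K>\kappa\mid\mathcal D)$ to exceed $n^{-2}$ at some time during the run. By the maximal inequality, this has probability at most $1/n$. The expected number of bad steps over all phases is thus at most 1. By (11) and (13), the ratio is at most

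$$2+\sum_j\min\{32m_j,\ 96\kappa/\sqrt{m_j}\}=O(\kappa^{2/3}),$$

since the terms decay geometrically on both sides of $m_j=\kappa^{2/3}$. $\square$

**Remark 1.** Inference calls with additive error $n^{-5}$ suffice for Theorem 2, up to constant factors. Since $I_x\le n$ and $\lambda_t\le2n$, such errors change each score by $O(n^{-2})$ and $\Psi$ by $O(n^{-3})$. This adds $O(n^{-2})$ to the right side of (6) and changes $\Psi^*_t$ by a bounded factor, which affects only the constants in (9) and (11)–(13). In particular, SIS achieves these ratios in randomized polynomial time on the priors of Theorem 1.

The same lemmas apply to budgeted search. Let $U^*(L)$ be the largest expected number of positives that any policy finds in $L$ queries. Let $U(B)$ be the expected number found in $B$ queries by rule (4), run with $m=0$ and without phases.

**Theorem 3.** *For every monotone prior and all $1\le L,B\le n$,*

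$$U^*(L)\le\Big(1+\frac{12\,nL}{B^2}\Big)\,U(B).$$

*Proof.* Let $G_t$ count the positives found by the optimal $L$-query policy that are unlabeled in $\mathcal D_t$. For $t\le B$, we have $\mathbb EG_t\ge U^*(L)-U(B)$. By (2) and (5), $t\,\mathbb EG_t\le3nL\,\mathbb Es_t$. Summing over $t\le B$ and applying Lemma 3 gives

$$\frac{B(B+1)}2\big(U^*(L)-U(B)\big)\le6nL\,U(B).\qquad\square$$

## 5 Comparison with existing policies

We compare worst-case ratios with those of two families of policies.

The *$\ell$-step lookahead* policy makes the first query of a plan that maximizes the expected number of positives in the next $\ell$ queries. Greedy search is the case $\ell=1$.

*ENCES* chooses the query that minimizes one plus the expected value of an estimate of the remaining cost. The estimate is the number of largest posterior probabilities needed to add up to the remaining target, with the last one counted fractionally. We consider the basic version, which uses the true remaining target.

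**Proposition 4.** *For infinitely many $n$, there are monotone priors on which:*

1. *for any fixed $\ell$, the $\ell$-step lookahead policy has ratio $\Omega(\sqrt{n/\log n})$, which is also $\Omega(\kappa/\log\kappa)$ for some $\kappa$ with $\Pr(K>\kappa)\le n^{-3}$;*
2. *ENCES has ratio $\Omega(n)$, even for $T=1$.*

*Proof.* (1) Take $4T^2$ isolated points, each positive with probability $1/T$. Add $\lceil4\ell T\ln T\rceil$ clumps of size $T$, each positive with probability $1/(2\ell T)$. The isolated points and the clumps are mutually independent, and $n=\Theta(T^2\log T)$.

Probing one point per clump finds a positive clump except with probability at most $T^{-2}$. Hence $\mathrm{OPT}\le2\ell T+T+n/T^2=O(T)$.

Within $\ell$ steps, the first probe of a clump leads to at most $1/(2T)$ positives from that clump in expectation. An isolated query yields $1/T$. Lookahead therefore chooses isolated points while at least $\ell$ of them remain. By Markov's inequality, it needs more than $T^2/2$ queries with probability at least $1/2$, so its ratio is $\Omega(T)$. Chernoff bounds allow $\kappa=\Theta(T\log T)$.

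(2) Let $n=2k+2$ with $k\ge5$. Two twin points share a label that is positive with probability $1-2/k$. The other $2k$ points are independently positive with probability $1/k$. Querying a twin first shows that $\mathrm{OPT}\le1+2n/k\le6$.

While at least $k$ isolated points remain, ENCES scores a twin as $1+(2/k)\,k=3$. It scores an isolated point as at most $1+(1-2/k)^{-1}<3$. It therefore spends its first $k$ queries on isolated points unless one is positive. Its expected cost is at least $k(1-1/k)^k\ge k/4$. $\square$

## 6 Conclusion

Under a monotone joint prior, one-step posterior updates suffice to bound the value of arbitrarily deep planning. Weighting the squared impact appropriately turns this bound into an $O(n^{1/3})$-approximation for CEAS. Greedy search and fixed-depth lookahead cannot do better than roughly $\sqrt n$ on this class.

We have not determined the best exponent. Theorem 1 gives evidence that it is positive, but it does not show that $1/3$ is optimal. It also remains open whether a comparable guarantee holds for update rules, such as $k$-nn, that do not come from a joint distribution. Our results are theoretical, and we have not evaluated SIS empirically.

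## References

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

H. Duminil-Copin, A. Raoufi, and V. Tassion. Sharp phase transition for the random-cluster and Potts models via decision trees. *Annals of Mathematics*, 2019.

U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

C. Fortuin, P. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 1971.

R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. *ICML*, 2012.

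R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

N. Grammel, L. Hellerstein, D. Kletenik, and P. Lin. Scenario submodular cover. *WAOA*, 2016.

T. Hutchcroft. New critical exponent inequalities for percolation and the random cluster model. *Probability and Mathematical Physics*, 2020. arXiv:1901.10363.

S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, and R. Garnett. Efficient nonmyopic active search. *ICML*, 2017.

S. Jiang, B. Moseley, and R. Garnett. Cost effective active search. *NeurIPS*, 2019.

H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. *STOC*, 2005.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 1980.

Y. Ma, R. Garnett, and J. Schneider. $\Sigma$-optimality for active learning on Gaussian random fields. *NIPS*, 2013.

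P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

X. Wang, R. Garnett, and J. Schneider. Active search on graphs. *KDD*, 2013.

## Appendix A: Proof of Lemma 1

Condition on $\mathcal D$ and on any internal randomness of $\pi$. Restrict attention to the unlabeled points, answering the other queries of $\pi$ from $\mathcal D$. We obtain a deterministic policy that queries a set $S$ of at most $h$ points under a monotone prior.

Until this policy sees a positive, it follows a fixed list of at most $h$ points. A union bound over that list proves (1).

For (2), let $q_i=\Pr(i\in S)$. We claim that for every $x$,

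$$\Pr(x\in S,\,Y_x=1)\le q_xp_x+\sum_iq_i\,\mathrm{Cov}(Y_i,Y_x).\tag{14}$$

Summing over $x$ gives $\mathbb EG\le\sum_iq_i\big(p_i+\mathrm{Var}(Y_i)+p_iI_i\big)$. This implies (2), since $\mathrm{Var}(Y_i)\le p_i$ and $\sum_iq_i\le h$.

Inequality (14) is the two-function OSSS inequality for $Y_x$ and $\mathbf 1\{x\in S\}$. For completeness, we give the hybrid argument of Duminil-Copin et al. [2019] in this case. It uses two facts.

**Observation 1.** *If $\omega\le\omega'$ are labelings of the same set, both of positive probability, then $\Pr(Y_y=1\mid\omega)\le\Pr(Y_y=1\mid\omega')$ for every $y$.*

To see this, first condition on the labels where $\omega$ and $\omega'$ agree. Revealing the remaining zeros of $\omega$ one at a time can only lower the probability. Revealing the remaining ones of $\omega'$ can only raise it.

**Observation 2.** *For every fixed set $A$, $\mathbb E\,\mathrm{Cov}(Y_i,Y_x\mid Y_A)\le\mathrm{Cov}(Y_i,Y_x)$.*

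This follows by applying (3) repeatedly.

Let $U_1,\dots,U_n,V_1,\dots,V_n$ be independent and uniform on $[0,1]$. Run the policy, declaring its $j$th label positive when $U_j$ is at most the conditional probability of a positive given the earlier labels. This produces queries $i_1,\dots,i_\sigma$. Both $i_j$ and the event $\{\sigma\ge j\}$ are determined by $U_{<j}$.

For $0\le r\le n$, construct a labeling $\omega^r$ of the same points, in the same order and by the same rule. It conditions on its own earlier labels, and it uses $V_j$ for $j\le r$ and $U_j$ for $j>r$. Put $F^r=\Pr(Y_x=1\mid\omega^r)$.

Then $F^0$ is the policy's final posterior probability for $x$. Given $U$, the labeling $\omega^n$ is a fresh sample on a fixed set, so $\mathbb E[F^n\mid U]=p_x$. Since $F^0-p_x$ has mean zero,

$$\Pr(x\in S,Y_x=1)-q_xp_x=\mathbb E\big[\mathbf 1\{x\in S\}(F^0-p_x)\big]\le\tfrac12\mathbb E|F^0-p_x|\le\tfrac12\sum_{r=1}^n\mathbb E|F^r-F^{r-1}|.$$

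If $\sigma<r$, then $F^r=F^{r-1}$. So condition on values of $U_{<r},V_{<r}$ with $\sigma\ge r$. The labelings $\omega^{r-1}$ and $\omega^r$ share a prefix $\omega$ on $i_1,\dots,i_{r-1}$. At $i_r$ they receive independent labels, each positive with probability $\gamma=\Pr(Y_{i_r}=1\mid\omega)$.

Afterwards the two labelings use the same uniform variables. By Observation 1, their order at $i_r$ persists at all later points and determines the sign of $F^r-F^{r-1}$. Moreover, each later point is selected before its uniform variable is drawn. So, given $U_{\le r}$ and $V_{\le r}$, the posterior probability of $x$ is a martingale along each labeling.

The conditional expectation of $|F^r-F^{r-1}|$ is therefore

$$2\gamma(1-\gamma)\big[\Pr(Y_x=1\mid\omega,Y_{i_r}=1)-\Pr(Y_x=1\mid\omega,Y_{i_r}=0)\big]=2\,\mathrm{Cov}(Y_{i_r},Y_x\mid\omega),$$

read as zero if $\gamma\in\{0,1\}$. By Observation 2, its average over $V_{<r}$ is at most $2\,\mathrm{Cov}(Y_i,Y_x)$ with $i=i_r$. Averaging over $U_{<r}$ and summing over $r$ proves (14). $\square$

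## Appendix B: Proof of Theorem 1

Take an instance of densest $k$-subgraph with gap $g\ge c_0\,\alpha(N^9)^2\log N$, where $c_0$ is a large absolute constant. We may assume that $N$ is large, that $k\ge2$, that $M\ge g$, and that the graph has at least $M$ edges. The remaining cases are trivial to decide.

**Preparing the graph.** Replace each vertex by $N$ copies and each edge by a complete bipartite graph. Put $k'=kN$ and $M'=MN^2$. In the dense case, some $k'$ vertices span at least $M'$ edges.

In the sparse case, any $k'$ vertices span at most $16M'/g$ edges. To see this, let $a_v$ be the fraction of the copies of $v$ in the set, so that $\sum_v a_v=k$ and the set spans $N^2\sum_{uv}a_ua_v$ edges. Draw $k$ vertices of the original graph independently with probabilities $a_v/k$. Split the draws into two groups, each of size at least $k/3$. Each group contains $v$ with probability at least $1-e^{-a_v/3}\ge a_v/4$. Hence $\frac1{16}\sum_{uv}a_ua_v\le M/g$.

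Let $H$ consist of $R=\lceil5\log_2N\rceil$ disjoint replicas of the enlarged graph, and set $\mu=\lceil16RM'/g\rceil$. In the sparse case, any $k'$ vertices of $H$ span at most $\mu$ edges. In both cases $\mu\ge N^2$, so $\mu$ is at least $k'$ and at least the maximum degree of $H$.

**The prior.** Set

$$J=\lceil\mu/k'\rceil,\qquad T=k'J\in[\mu,2\mu],\qquad w=\frac1{20\mu}.$$

Let $\epsilon$ be the power of two with $40\sqrt{\mu/M'}\le\epsilon<80\sqrt{\mu/M'}$. Since $\mu/M'\le17R/g$, a large enough $c_0$ ensures that $\epsilon\le1/(5600\,\alpha(N^9))$.

Draw bits $z_v$ for the vertices and $y_e$ for the edges of $H$, with probability proportional to

$$\prod_v\epsilon^{z_v}\prod_{e=uv}w^{y_e}\,\mathbf 1\{y_e\le z_u\}\,\mathbf 1\{y_e\le z_v\}.$$

The vertex bits are hidden. The pool contains two kinds of points.

- Each edge $e$ has a *clump* of $T$ points, all with label $y_e$.
- Each vertex $v$ has $J$ *probes*. Given the bits, each is independently positive with probability $z_v/J$.

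The target is $T$. Every factor of the joint law is log-supermodular, so the prior is monotone. The pool size satisfies $TM'\le n=O(R^2N^8)$, so $n\le N^9$.

**Inference.** A positive observation forces the corresponding vertex bits to 1. Given any history, the remaining *free* bits have law proportional to

$$\prod_{v\text{ free}}\epsilon_v^{z_v}\prod_{uv\text{ unqueried}}(1+w)^{z_uz_v},\qquad0\le\epsilon_v\le\epsilon.$$

Given all the other vertex bits, the odds of a free bit are therefore at most

$$\epsilon(1+w)^\mu\le2\epsilon.\tag{15}$$

Flipping one neighbor changes the conditional probability of a free bit by at most $2\epsilon w$. These influences sum to at most $2\epsilon w\mu\le1/10$.

By path coupling [Bubley and Dyer, 1997], Gibbs sampling comes within total variation distance $\delta$ of this law in time polynomial in $n$ and $\log(1/\delta)$. Given $z$, the unobserved edge bits and probes are independent and easy to sample. This proves part 1.

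**Upper bound in the dense case.** Call a vertex *discovered* once one of its probes has been observed positive. Make the following attempt in each replica in turn.

1. Query all $T$ probes of the dense $k'$-set.
2. Query one clump point from each of up to $50\mu$ edges with both ends discovered.
3. If one of these is positive, finish its clump.

Under the prior, each vertex bit has conditional odds at least $\epsilon$. A vertex whose bit is on is discovered with probability at least $1-1/e$. The discovered set therefore dominates an independent sample of the dense set with rate $\gamma=\epsilon/4$.

Fix $M'$ edges of the dense set. The number of them inside such a sample has mean $a=M'\gamma^2\ge100\mu$ and variance at most $a+2M'\mu\gamma^3\le3\mu a$. By Chebyshev's inequality, this number is below $50\mu$ with probability at most $0.12$.

Given $z$ and the probes, the edges that we try are independently positive with probability $w/(1+w)\ge1/(21\mu)$. So $50\mu$ of them all fail with probability less than $0.1$.

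Each attempt thus succeeds independently with probability at least $3/4$. It costs at most $51T$, apart from finishing the clump. Hence

$$\mathrm{OPT}\le\tfrac43\cdot51T+T+4^{-R}n\le70T.$$

**Lower bound in the sparse case.** Let $B=\lfloor T/(20\epsilon)\rfloor$. Since $1/\epsilon\le\sqrt{M'}$, we have $B<n$. Run any policy for at most $B$ queries, stopping early if it observes a positive clump point.

By (15), a probe of an undiscovered vertex is positive with probability at most $2\epsilon/J$. The expected number of discoveries is therefore at most $2\epsilon B/J\le k'/10$. The remaining probes of a discovered vertex contain at most one positive in expectation. By Markov's inequality, with probability at least $4/5$ the run sees fewer than $k'\le T$ positive probes.

While fewer than $k'$ vertices are discovered, at most $\mu$ edges in total have both ends discovered. The first query to such an edge is positive with probability at most $w$. By (15), a query to any other edge is positive with probability at most $2\epsilon w$. The probability of seeing a positive clump point during this period is thus at most

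$$\mu w+2\epsilon wB\le0.06.$$

So every policy finishes within $B$ queries with probability at most $0.26$.

**The reduction.** Sample labels from the prior to within total variation distance $0.01$, and run the assumed policy for $B$ queries.

In the dense case its expected cost is at most $70\,\alpha(N^9)\,T$. By Markov's inequality, it finishes with probability at least $1-1400\,\alpha(N^9)\,\epsilon-0.01\ge0.74$. In the sparse case it finishes with probability at most $0.27$. This distinguishes the two cases and proves part 2.

Manurangsi [2017] showed that, under the Exponential Time Hypothesis, there is a constant $c'$ such that no polynomial-time algorithm distinguishes the following two cases:

- the graph contains a $k$-clique;
- every $k$ vertices span at most $\binom k2N^{-1/(\log\log N)^{c'}}$ edges.

The reduction is deterministic, so the randomized hypothesis rules out randomized algorithms as well. For $\alpha(n)=n^{1/(\log\log n)^{c'+1}}$ and large $N$, we have $c_0\,\alpha(N^9)^2\log N\le N^{1/(\log\log N)^{c'}}$. The final claim follows with $c=c'+1$. $\square$
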